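# Linear Command Governors with Sampling-Independent Memory and the Price of Invariance

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Command Governors (CGs) [1,2] keep a stabilized system within its state and control limits by altering the set-point that it receives. At each sampling instant the governor looks for a command which, paired with the current state, lies in a precomputed safe set. This set is an inner approximation of the maximal output admissible set (MOAS) [3], and for linear systems it is usually a polyhedron. The number of its inequalities fixes both the memory that the governor occupies and the cost of each feasibility test.

The standard construction imposes the constraints at every prediction step up to a finite horizon [3]. The resulting set is invariant, but the a priori bounds on the horizon [4] grow as the spectral radius approaches one, that is, as sampling gets faster or slow modes are added. Gilbert and Kolmanovsky [5] showed that a scalar reference governor can work with a non-invariant subset obtained by deleting almost redundant inequalities. Garone and Kolmanovsky [6] showed that a CG can do the same, even with an inexact solver, and in an F-16 example they replaced 748 inequalities by 106. Two questions remain. How small can a nearly maximal safe set be made? How much of the saving is really due to giving up invariance?

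In this paper we answer both questions for stable linear systems. Consider a sampled closed loop of order $n$ whose poles have damping ratio at least $\zeta$, with $p$ two-sided output constraints and bounded additive disturbances. Suppose that the constraints may be tightened by a fraction $\varepsilon$. We prove that a safe set can be described by

$$O\!\left(\frac{p\,n}{\zeta\sqrt{\varepsilon}}\right)\ \text{inequalities without invariance,}\qquad O\!\left(\frac{p\,n^2}{\zeta^2\varepsilon}\right)\ \text{inequalities with invariance.}$$

The constants are absolute. They do not depend on the sampling period, on the spread of the time constants, or on the conditioning of the model.

We also prove that no polyhedron does better in the worst case, when $p=1$, $n\ge4$ and $\varepsilon$ is below a constant multiple of $\zeta^2$. In this regime invariance squares the number of inequalities. The exponents $1/2$ and $1$ of $1/\varepsilon$ are moreover exact for every stable, observable, single-output continuous-time system of order at least two, for small $\varepsilon$ and sufficiently fast sampling.

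We are not aware of earlier bounds that are uniform in the time scales and polynomial in $n$. Treating the MOAS as an arbitrary convex body [7], or the responses as an arbitrary function space [8], gives bounds exponential in the dimension and no invariance. Sparse grids can be derived from derivative bounds [9], and tightening constraints at grid points is a familiar device [10]. However, the classical derivative bounds for real exponential sums [11,12] lead to grids that grow with the logarithm of the ratio of the extreme time constants. Our main tool is an operator inequality that removes this dependence and covers complex poles. On the side of lower bounds, it has long been known that light damping forces invariant polygons to have many sides [13]. The loss found here is present even when all poles are real.

Section II sets up the problem, and Section III proves the operator inequality. The two safe sets are constructed in Section IV. Section V develops the lower bounds, which Section VI applies to sampled systems. Section VII concludes.

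## II. Preliminaries

The closed loop is modeled by

$$x(t+1)=Ax(t)+Bv(t)+B_dd(t),\qquad y(t)=Cx(t)+Dv(t)+D_dd(t)-y_0, \tag{1}$$

where $x\in\mathbb R^n$ is the state, $v\in\mathbb R^m$ is the applied command, $d(t)\in W$ is a disturbance and $y_0$ is constant. The constraints are $|y_i(t)|\le1$ for $i=1,\dots,p$ and all $t\in\mathbb Z_{\ge0}$. Any bounded, full-dimensional polytopic output constraint can be written in this form. We assume the following:

- **A1** The eigenvalues $z_1,\dots,z_n$ of $A$, listed with multiplicity, satisfy $|z_j|<1$.
- **A2** The set $W$ is compact and contains the origin.

Our upper bounds depend on the dynamics only through

$$M=\sum_{j=1}^nq_j,\qquad q_j=\frac{|1-z_j|}{1-|z_j|}\ge1. \tag{2}$$

An eigenvalue in $[0,1)$ has $q_j=1$. Suppose that $z_j=e^{hs}$, where $h$ is the sampling period and $s$ is a pole with damping ratio $-\mathrm{Re}\,s/|s|\ge\zeta$. Then

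$$|1-z_j|\le|s|\int_0^he^{u\,\mathrm{Re}\,s}du\le\frac{1-|z_j|}{\zeta}.$$

Hence $M\le n/\zeta$ for every $h$ if all poles have damping ratio at least $\zeta$.

Let $x_v=(I-A)^{-1}Bv$. From the initial state $x$ and with the command held at $v$, the largest possible value of $\pm y_i(t)$ is

$$Y_i^\pm(t;x,v)=\pm\big(C_iA^t(x-x_v)+C_ix_v+D_iv-y_{0,i}\big)+\max_{d\in W}(\pm D_{d,i}d)+\sum_{u=0}^{t-1}\max_{d\in W}(\pm C_iA^uB_dd). \tag{3}$$

We write $Y$ for any one of these $2p$ predictions. Each $Y(t)$ is affine in $(x,v)$, and it converges exponentially to a limit $Y(\infty)$ that does not depend on $x$. By definition,

$$Y(t;Ax+Bv+B_dd,v)\le Y(t+1;x,v)\quad\text{for all }d\in W. \tag{4}$$

For $0\le\varepsilon<1$ let

$$O_\infty^\varepsilon=\{(x,v):\ Y(t;x,v)\le1-\varepsilon\ \text{ for all }Y\text{ and all }t\}.$$

The MOAS is $O_\infty=O^0_\infty$. A set $P$ is called *$\varepsilon$-accurate* if

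$$O_\infty^\varepsilon\subseteq P\subseteq O_\infty. \tag{5}$$

When $W=\{0\}$ and $y_0=0$, this means $(1-\varepsilon)O_\infty\subseteq P\subseteq O_\infty$. The set $P$ is *invariant* if $(x,v)\in P$ implies $(Ax+Bv+B_dd,v)\in P$ for all $d\in W$.

The conventional CG projects the desired reference onto $\{v:(x(t),v)\in P\}$ and needs $P$ to be invariant. The modified CG of [6] does not, because it holds the previous command whenever no acceptable update is found. Our objective is therefore to determine:

1. the least number $N(\varepsilon)$ of affine inequalities in $(x,v)$ that define an $\varepsilon$-accurate polyhedron;
2. the least number $N_{\rm inv}(\varepsilon)$ of such inequalities that define an invariant $\varepsilon$-accurate polyhedron.

Throughout, $K$ and $c$ denote positive absolute constants whose values may change from line to line, and $\Delta f(t)=f(t+1)-f(t)$.

## III. Variation of the Predicted Response

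A single mode has total variation $\sum_t|z_j^{t+1}-z_j^t|=q_j$. The next theorem shows that, up to a constant, these contributions simply add, even when the variation is measured in operator norm and the modes are nearly linearly dependent.

**Theorem 1.** *Let $S$ be a linear operator on an $n$-dimensional complex normed space, with $\|S\|\le1$ and eigenvalues $z_1,\dots,z_n$ in the open unit disk. Let $M$ be given by Eq. (2) and let $w(t)=\|S^{t+1}-S^t\|$. Then*

$$\sum_{t\ge0}w(t)\le KM,\qquad\sum_{l\ge0}\sqrt{2^lw(2^l)}\le KM. \tag{6}$$

The proof uses two established techniques: Blaschke products to estimate resolvents [14], and a splitting of the Cauchy integral near $z=1$, as in quantified Katznelson–Tzafriri theorems [15].

*Proof.* Put $a_j=1-|z_j|$ and $b_j=|1-z_j|$, so that $q_j=b_j/a_j$. The resolvent $R(z)=(zI-S)^{-1}$ satisfies $\|R(z)\|\le1/(|z|-1)$ for $|z|>1$. For $\mathrm{Re}\,\mu\ge0$ and $\omega>0$ define

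$$\kappa(\mu)=\sum_jq_j\frac{\sqrt{b_j\mu}}{b_j+\mu},\qquad\tau(\omega)=\frac{\kappa(\omega)}{\omega}=\sum_j\tau_j(\omega),\qquad\tau_j(\omega)=\frac{q_j\sqrt{b_j}}{\sqrt\omega\,(b_j+\omega)}.$$

The function $\tau$ decreases from $\infty$ to $0$, and $\int_0^\infty\tau\,d\omega=\pi M$. Multiplying $\omega$ by $\lambda\ge1$ changes $\kappa(\omega)$ by at most a factor $\sqrt\lambda$ in either direction.

The $j$th term of $\kappa(\mu)$ equals $q_j/(\sqrt{b_j/\mu}+\sqrt{\mu/b_j})$. Its argument therefore lies in $[-\pi/4,\pi/4]$, and its modulus is between $1$ and $\sqrt2$ times its value at $|\mu|$. Thus $|1+\kappa(\mu)|$ is within a factor $\sqrt2$ of $1+\kappa(|\mu|)$. We also record that

$$\omega\le2b_j\quad\Longrightarrow\quad1/a_j\le5\tau_j(\omega). \tag{7}$$

Let $U_j$ be the open disk with center $z_j$ and radius $a_j/2$, and let $U=\bigcup_jU_j$.

*1) The Blaschke product.* Let $\Pi(z)=\prod_j(z-z_j)/(1-\bar z_jz)$. Take $z\notin U$ with $|z|\le1$ and $\omega=|1-z|>0$. Then

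$$|\Pi(z)|^{-2}=\prod_j\Big(1+\frac{(1-|z|^2)(1-|z_j|^2)}{|z-z_j|^2}\Big)\le\exp\Big(4(1-|z|)\sum_j\frac{a_j}{|z-z_j|^2}\Big).$$

If $\omega\le2b_j$, the $j$th summand is at most $4/a_j\le20\tau_j(\omega)$. If $\omega>2b_j$, then $|z-z_j|\ge\omega/2$, and the summand is at most $4b_j/\omega^2\le6\tau_j(\omega)$. Hence $|\Pi(z)|^{-1}\le e^{40(1-|z|)\tau(\omega)}$.

*2) The resolvent.* Let

$$\Lambda=\max_{|z|=1}\frac{\|(1-z)R(z)\|}{|1+\kappa(1-z)|}.$$

The function $(1-z)\Pi(z)R(z)/(1+\kappa(1-z))$ is analytic in the unit disk and continuous on its closure. By the maximum principle and Step 1,

$$\|(1-z)R(z)\|\le\sqrt2\,\Lambda\,(1+\kappa(\omega))\,e^{40(1-|z|)\tau(\omega)},\qquad|z|\le1,\ z\notin U,\ \omega=|1-z|>0. \tag{8}$$

We claim that $\Lambda\le K$. Let the maximum be attained at $z_0\ne1$, and put

$$\omega_0=|1-z_0|,\qquad r=\frac{\omega_0}{10(1+\kappa(\omega_0))}.$$

Then $r\le\omega_0/10\le1/5$ and $r\tau(\omega_0)\le1/10$. For each $j$ we have $|z_0-z_j|\ge a_j$. We also have $|z_0-z_j|\ge2r$: this follows from (7) if $\omega_0\le2b_j$, and from $|z_0-z_j|\ge\omega_0/2$ otherwise. So the disk $|z-z_0|\le r$ does not meet $U$. On its part with $|z|\le1$, inequality (8) gives $\|R(z)\|\le K\Lambda/r$.

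Consider the function

$$G(u)=r(u^2+ru+1)R\big(z_0(1+ru)\big),$$

which is analytic for $|u|\le1$. For $|u|=1$ and $z=z_0(1+ru)$ we have $\|G(u)\|=\big||z|^2-1\big|\,\|R(z)\|$. This is at most $3$ where $|z|>1$, which includes the half circle $\mathrm{Re}\,u\ge0$. It is at most $K\Lambda$ elsewhere. Since $\log\|G\|$ is subharmonic,

$$\frac{\Lambda}{10\sqrt2}\le r\|R(z_0)\|=\|G(0)\|\le\sqrt{3\max\{3,K\Lambda\}},$$

and the claim follows.

*3) A pointwise bound.* We show that if $0<\Omega\le1/2$ and $t\ge80\tau(\Omega)$, then

$$w(t)\le K\Omega+K\sum_jb_je^{-a_jt/8}. \tag{9}$$

Let $|z|\le1$, $z\notin U$ and $\omega=|1-z|\ge\Omega$. Then $\tau(\omega)\le t/80$ and $\kappa(\omega)\le\omega t$, so (8) yields

$$\|(1-z)z^tR(z)\|\le K(1+\omega t)e^{-(1-|z|)t/2}. \tag{10}$$

For $\rho\in[\Omega,2\Omega]$, split Cauchy's formula as

$$(I-S)S^t=\frac1{2\pi\mathrm i}\oint_{|z|=1}(1-z)z^tR(z)\,dz=I_\rho+J_\rho,$$

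where $I_\rho$ comes from the arc $|1-z|\le\rho$ and $J_\rho$ from the remaining arc.

Apply Cauchy's theorem in the region $\{|z|<1,\ |1-z|>\rho\}\setminus\overline U$. It expresses $J_\rho$ as an integral over parts of the circles $\partial U_j$ and of the arc $\{|1-z|=\rho,\ |z|\le1\}$. Inequality (10) holds on all these parts.

On $\partial U_j$ we have $1-|z|\ge a_j/2$ and $\omega\le2b_j$. This circle contributes at most

$$Ka_j(1+2b_jt)e^{-a_jt/4}\le Kb_je^{-a_jt/8}.$$

On the arc, write $z=1-\rho e^{\mathrm i\phi}$ with $|\phi|\le\phi_0=\arccos(\rho/2)$. Then $1-|z|\ge\rho(\cos\phi-\cos\phi_0)\ge\rho(\phi_0-|\phi|)/\pi$. The arc therefore contributes at most $K(1+\rho t)\min\{\rho,1/t\}\le K\Omega$.

Next, average $I_\rho$ over $\rho\in[\Omega,2\Omega]$, using $R(e^{\mathrm i\theta})=\sum_{u\ge0}S^ue^{-\mathrm i(u+1)\theta}$. The average equals $\sum_{u\ge0}\hat\psi(u-t)S^u$, where $\hat\psi$ denotes the Fourier coefficients of

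$$\psi(\theta)=(1-e^{\mathrm i\theta})\min\big\{1,\ (2-|1-e^{\mathrm i\theta}|/\Omega)_+\big\}.$$

This function is bounded by $2\Omega$, is $3$-Lipschitz, and is supported on a set of length at most $K\Omega$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_{l\in\mathbb Z}|\hat\psi(l)|\le\Big(\sum_{l\in\mathbb Z}\frac1{1+\Omega^2l^2}\Big)^{1/2}\big(\|\psi\|_2^2+\Omega^2\|\psi'\|_2^2\big)^{1/2}\le K\Omega.$$

As $\|S^u\|\le1$, the average of $I_\rho$ has norm at most $K\Omega$. This proves (9).

*4) Summation.* For real $t>0$, define the decreasing functions

$$\Omega(t)=\tau^{-1}(t/80),\qquad V(t)=\Omega(t)+\sum_jb_je^{-a_jt/8}.$$

Then $w(t)\le KV(t)$ for all integers $t\ge1$. This is (9) if $\Omega(t)\le1/2$, and it follows from $w\le2$ otherwise. By Fubini's theorem,

$$\int_0^\infty\Omega(t)\,dt=80\pi M,\qquad\int_0^\infty\sqrt{\Omega(t)/t}\,dt=\int_0^\infty\sqrt{80\kappa(\omega)}\,\frac{d\omega}\omega\le K\sum_j\sqrt{q_j}.$$

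The $j$th exponential term contributes $8q_j$ and $K\sqrt{q_j}$ to the corresponding integrals. Hence both $\int_0^\infty V\,dt$ and $\int_0^\infty\sqrt{V/t}\,dt$ are at most $KM$. Comparing the sums in (6) with these integrals completes the proof. $\square$

We apply Theorem 1 to the forward shift $(Sf)(t)=f(t+1)$. It acts on the space $\mathcal E$ of complex sequences satisfying $\chi(S)f=0$, where $\chi$ is the characteristic polynomial of $A$. With the supremum norm on $\mathcal E$, the shift is a contraction with eigenvalues $z_1,\dots,z_n$. From now on $w$ refers to this operator, so that

$$w(t)=\max\{f(t+1)-f(t):\ f\in\mathcal E\text{ real},\ \|f\|\le1\}.$$

The sequence $w$ is nonincreasing and depends only on the eigenvalues of $A$. Put $\bar w(t)=w(\lfloor t/2\rfloor)$.

**Lemma 1.** *Let A1 and A2 hold. Fix $(x,v)$, and let $Y_{\max}$ be the supremum of $Y(t;x,v)$ over all $Y$ and $t$. Then every prediction satisfies*

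$$|\Delta Y(t)|\le4Y_{\max}\bar w(t),\qquad|\Delta^2Y(t)|\le4Y_{\max}\bar w(t)^2. \tag{11}$$

*Proof.* Consider $Y=Y_i^\pm$. Since $0\in W$, all the maxima in Eq. (3) are nonnegative, and the disturbance-free output is bounded in modulus by $Y_{\max}$. Its transient part $f(t)=C_iA^t(x-x_v)$ thus belongs to $\mathcal E$ and has $\|f\|\le2Y_{\max}$.

For $d\in W$, the sequence $g_d(t)=\sum_{u\ge t}C_iA^uB_dd$ also belongs to $\mathcal E$, and $\|g_d\|\le Y_i^+(\infty)+Y_i^-(\infty)\le2Y_{\max}$. By Eq. (3),

$$\Delta Y(t)=\max_{d\in W}\big(\pm\Delta(f-g_d)(t)\big).$$

This gives the first bound, and also $|\Delta^2Y(t)|\le\max_d|\Delta^2(f-g_d)(t)|$. The second bound follows from $\|(I-S)^2S^t\|\le w(\lfloor t/2\rfloor)\,w(\lceil t/2\rceil)\le\bar w(t)^2$. $\square$

## IV. Safe Sets with and without Invariance

Both constructions impose the constraints only at selected instants $0=t_0<\dots<t_J$ and at $t_{J+1}=\infty$. On a finite interval of length $L=t_{k+1}-t_k$, we use the discrete interpolation formula

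$$Y(t_k+j)=\Big(1-\frac jL\Big)Y(t_k)+\frac jLY(t_{k+1})-\sum_{l=1}^{L-1}G_{jl}\,\Delta^2Y(t_k+l-1),\qquad0\le j\le L. \tag{12}$$

Here $G_{jl}=\min\{j,l\}\,(L-\max\{j,l\})/L$, so that $0\le G_{jl}\le l$ and $\sum_lG_{jl}=j(L-j)/2$.

When invariance is not required, the instants can be chosen greedily.

> **Algorithm 1: Safe set without invariance**
>
> **Data:** the model (1) and $\varepsilon\in(0,1)$. **Result:** $P$.
>
> 1. Set $\sigma=\sqrt{\varepsilon/8}$ and $t_0=0$.
> 2. Given $t_k$, let $t_{k+1}$ be the least integer $t>t_k$ such that $\sum_{u=t_k}^{t-1}\bar w(u)>\sigma$. If there is none, set $J=k$ and go to Step 3. Otherwise repeat.
> 3. Return the set $P$ of pairs $(x,v)$ such that, for all $Y$,
> $$Y(t_k)\le1-\varepsilon/2\quad(k=0,\dots,J),\qquad Y(\infty)\le1-\varepsilon.$$

**Theorem 2.** *Let A1 and A2 hold and let $0<\varepsilon<1$. The set returned by Algorithm 1 is $\varepsilon$-accurate and has at most $KpM/\sqrt\varepsilon$ inequalities. In particular,*

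$$N(\varepsilon)\le K\,\frac{pM}{\sqrt\varepsilon}.$$

*Proof.* Each finite interval uses more than $\sigma$ of the sum $\sum_t\bar w(t)=2\sum_tw(t)$. By Theorem 1, $J\le KM/\sigma$, and $P$ has $2p(J+2)$ inequalities. The inclusion $O^\varepsilon_\infty\subseteq P$ is immediate.

Let $(x,v)\in P$. Since $\bar w$ is nonincreasing, the choice of $t_{k+1}$ gives

$$\sum_{u=t_k}^{t_{k+1}-2}(u-t_k+1)\,\bar w(u)^2\le\Big(\sum_{u=t_k}^{t_{k+1}-2}\bar w(u)\Big)^2\le\sigma^2,$$

also for the last, infinite interval. On a finite interval, (11) and (12) then show that $Y(t)\le1-\varepsilon/2+4\sigma^2Y_{\max}$. For $t\ge t_J$ the same bound follows from

$$Y(t)=Y(\infty)+\sum_{u\ge t}(u-t+1)\Delta^2Y(u).$$

Thus $Y_{\max}\le1-\varepsilon/2+(\varepsilon/2)Y_{\max}$. As $Y_{\max}$ is finite, $Y_{\max}\le1$, so $(x,v)\in O_\infty$. $\square$

**Remark 1:** The set $P$ can be used directly in the modified CG. Constraints are enforced because $P\subseteq O_\infty$ and $O_\infty$ is invariant. For $W=\{0\}$, the finite-time convergence result [6, Theorem 2] asks two further things of the set: closed convex sections, and a ball of fixed radius around each of its equilibria. Both hold here, the latter because the steady-state bound is tighter than the others by $\varepsilon/2$. Storage, a feasibility test and an exact line search in $v$ each cost $O\big((n+m)pM/\sqrt\varepsilon\big)$.

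**Remark 2:** The instants depend only on $\varepsilon$ and on the eigenvalues of $A$. They remain valid if the input and output matrices or the disturbance bound change. Each $w(t)$ is the value of a linear program, since the real unit ball of $\mathcal E$ is a polytope [3]. The unoptimized constant of Theorem 1 enters the bound on $J$ but is not used by the algorithm.

Invariance can be restored by taking more instants and tightening the bounds progressively along the horizon, in the spirit of robust predictive control [16]. The interpolation errors of the different intervals then add up, and this is what produces the square.

**Theorem 3.** *Let A1 and A2 hold and let $0<\varepsilon<1$. Then*

$$N_{\rm inv}(\varepsilon)\le K\,\frac{pM^2}{\varepsilon}.$$

*Proof.* Put $m_l=2^l\bar w(2^l)$. By Theorem 1 and the monotonicity of $w$, there is an absolute constant $K_1\ge1$ such that $\sum_lm_l$ and $\sum_l\sqrt{m_l}$ are both at most $K_1M$. Set $\sigma=\varepsilon/(24K_1M)$. Call the block $[2^l,2^{l+1}]$ *heavy* if $\sqrt{m_l}>\sigma$, and *light* otherwise. At most $K_1M/\sigma$ blocks are heavy.

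We partition $[0,\infty]$ into intervals $[t_k,t_{k+1}]$ of two types. To each interval we assign a weight $\lambda_k\in(0,1]$ and an error $e_k\ge0$.

- Each heavy block is cut into intervals of length $1+\lfloor\sigma/\bar w(2^l)\rfloor$, the last one possibly shorter. This gives at most $1+m_l/\sigma$ intervals in the block, and at most $2K_1M/\sigma$ in all. For such an interval, of length $L$, set $\lambda_k=1/L$ and $e_k=(L-1)^2\bar w(t_k)^2\le\sigma^2$.
- The interval $[0,1]$ and each maximal run of light blocks form one interval each. For these set $\lambda_k=1$ and $e_k=\sum_{t_k<u<t_{k+1}}\bar w(u)$. Their errors add up to at most $\sum_{\rm light}m_l\le\sigma K_1M$.

The number of intervals is at most $3K_1M/\sigma+2\le KM^2/\varepsilon$, and $\sum_ke_k\le3K_1M\sigma=\varepsilon/8$.

On every interval, each prediction satisfies

$$Y(t)\le\max\{Y(t_k),Y(t_{k+1})\}+4e_kY_{\max}\qquad(t_k\le t\le t_{k+1}), \tag{13}$$

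$$Y(t_k+1)\le(1-\lambda_k)Y(t_k)+\lambda_kY(t_{k+1})+4\lambda_ke_kY_{\max}. \tag{14}$$

For the first type, these inequalities are trivial if $L=1$. If $L\ge2$, they follow from (12) and the second bound in (11), because $j(L-j)/2\le(L-1)^2$ and $(L-1)/2\le(L-1)^2/L$. For the second type, the first bound in (11) gives $|Y(t)-Y(t_{k+1})|\le4e_kY_{\max}$ for $t_k<t\le t_{k+1}$, which implies both.

Now set $\eta_k=1-\varepsilon/2-4\sum_{l<k}e_l$ for $k\le J$, and $\eta_{J+1}=1-\varepsilon$. Then $\eta_{k+1}\le\eta_k-4e_k$ and $1-\varepsilon\le\eta_k\le1-\varepsilon/2$. Define

$$P=\{(x,v):\ Y(t_k)\le\eta_k\ \text{ for all }Y\text{ and }k=0,\dots,J+1\}.$$

Clearly $O^\varepsilon_\infty\subseteq P$. If $(x,v)\in P$, then (13) gives $Y_{\max}\le1-\varepsilon/2+(\varepsilon/2)Y_{\max}$, so $Y_{\max}\le1$ and $P\subseteq O_\infty$. Inequality (14) now yields

$$Y(t_k+1)\le(1-\lambda_k)\eta_k+\lambda_k(\eta_{k+1}+4e_k)\le\eta_k.$$

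By (4), and since $Y(\infty)$ does not depend on $x$, the set $P$ is invariant. $\square$

## V. Lower Bounds

The lower bounds must cover arbitrary polyhedra, whose inequalities need not correspond to prediction instants. We use the classical link between invariant polyhedra and nonnegative matrices [17] to obtain a Markov chain whose states are the inequalities. Accuracy forces the state of this chain to reveal the elapsed time, and a chain with few states cannot do so.

The next lemma makes the last statement precise. It is a relative of the Aldous–Shepp bound on the variance of absorption times [18]; a square-root limitation on the oscillations of Markov chains also appears in [19]. We need a version that tolerates a fixed probability of arbitrarily wrong readings. Its proof combines loop erasure [20] with the gain–phase estimate behind the secant condition [21].

**Lemma 2.** *Let $(X_t)$ be a time-homogeneous Markov chain with $N$ states, and let $\theta$ be a real function of the state. Suppose that $T\ge50$, $\delta>0$, and*

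$$\Pr\big(|\theta(X_t)-t|>\delta\big)\le1/100\quad\text{for all integers }0\le t\le T.$$

*Then $T\le10N+80\,\delta\sqrt N$.*

*Proof.* Let $\xi$ be independent of the chain, with $\Pr(\xi\ge t)=\rho^t$ for $t\in\mathbb Z_{\ge0}$, where $\rho=e^{-5/T}$. Then $\Pr(\xi>T)\le e^{-5}$ and $\Pr(\xi\ge T/10)\ge1/2$. The event $\mathcal F=\{|\theta(X_\xi)-\xi|>\delta\}$ thus has probability at most $1/50$.

Let $\Gamma$ be the loop erasure of $(X_0,\dots,X_\xi)$. It starts at $X_0$, moves from each of its states to the state that follows the last visit to it, and ends at $X_\xi$.

By Markov's inequality, $\Pr(\mathcal F\mid\Gamma)\le1/8$ with probability at least $0.84$. Also, $\theta(X_\xi)\ge T/10-\delta$ with probability at least $0.48$. Hence there is a path $\gamma=(\gamma_0,\dots,\gamma_l)$ of distinct states, with $\Pr(\Gamma=\gamma)>0$, such that

$$\Pr(\mathcal F\mid\Gamma=\gamma)\le1/8,\qquad\theta_*:=\theta(\gamma_l)\ge T/10-\delta.$$

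A trajectory with loop erasure $\gamma$ decomposes uniquely into the $l$ steps of $\gamma$ and, at each $\gamma_j$, a finite sequence of first-return loops that avoid $\gamma_0,\dots,\gamma_{j-1}$. Let $F_j$ be the generating function of the probabilities of these loops by length. It has nonnegative coefficients, and $F_j(\rho)<1$. Summing over trajectories gives

$$\mathbb E\big[e^{\mathrm i\omega\xi}\mid\Gamma=\gamma\big]=e^{\mathrm i\omega l}\prod_{j=0}^l\psi_j(\omega),\qquad\psi_j(\omega)=\frac{1-F_j(\rho)}{1-F_j(\rho e^{\mathrm i\omega})}.$$

We have $\mathrm{Re}(1/\psi_j)\ge1$. Therefore $\psi_j$ has a continuous argument $\phi_j(\omega)\in(-\pi/2,\pi/2)$ with $\phi_j(0)=0$, and

$$|\psi_j|\le\cos\phi_j\le e^{-\phi_j^2/2}.$$

For $0\le\omega\le1/(4\delta)$, the choice of $\gamma$ gives

$$\Big|\mathbb E\big[e^{\mathrm i\omega(\xi-\theta_*)}\mid\Gamma=\gamma\big]-1\Big|\le\frac14+\frac28=\frac12.$$

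Taking moduli shows that $\sum_j\phi_j^2\le2\ln2$. Following the argument continuously from $\omega=0$ shows that $|\omega(l-\theta_*)+\sum_j\phi_j|\le\pi/6$. At $\omega=1/(4\delta)$, since $l+1\le N$, we obtain

$$\theta_*\le N+4\delta\big(\sqrt{2N\ln2}+\pi/6\big)\le N+7\delta\sqrt N.$$

Together with $\theta_*\ge T/10-\delta$, this proves the lemma. $\square$

**Lemma 3.** *Let A1 hold, with $p=1$, $W=\{0\}$, $y_0=0$ and $(C,A)$ observable. Let $T\ge50$, $\alpha>0$ and $0<\beta\le1$. Suppose that for each integer $0\le t\le T$ there is a real $f_t\in\mathcal E$ with*

$$f_t(t)=1,\qquad|f_t(u)|\le1-\min\{\alpha^2(u-t)^2,\beta\}\quad\text{for all }u\in\mathbb Z_{\ge0}. \tag{15}$$

*Then, for $0<\varepsilon<\beta/200$,*

$$N(\varepsilon)\ge c\min\Big\{T,\frac{\alpha T}{\sqrt\varepsilon}\Big\},\qquad N_{\rm inv}(\varepsilon)\ge c\min\Big\{T,\frac{\alpha^2T^2}{\varepsilon}\Big\}.$$

*Proof.* Let $P$ be $\varepsilon$-accurate, with $N$ inequalities, and let $P_0$ be its section at $v=0$. By observability, we may identify $x$ with the real sequence $f(t)=CA^tx$ in $\mathcal E$. Then $P_0$ lies between the balls of radii $1-\varepsilon$ and $1$. We can therefore write

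$$P_0=\{f:\ \ell_j(f)\le1,\ j=1,\dots,N\},$$

where the $\ell_j$ are linear and $(1-\varepsilon)\ell_j(f)\le\|f\|$. Put $\ell_0=0$.

Say that $j$ *detects* $t$ if $(1-\varepsilon)\ell_j(f_t)\ge1-100\varepsilon$. If $j$ detects both $t$ and $t'$, then (15) gives

$$2-200\varepsilon\le\|f_t+f_{t'}\|\le2-\min\{\alpha^2(t-t')^2/4,\ \beta\}.$$

Hence $|t-t'|\le\delta:=30\sqrt\varepsilon/\alpha$.

Since $\|f_t\|=1$, the sequence $f_t$ is not an interior point of $P_0$. So $\ell_j(f_t)\ge1$ for some $j$, and every $t$ is detected. This gives $N(1+\delta)\ge T$, which proves the first bound.

Now let $P$ be invariant. The inequalities $\ell_j(Sf)\le1$ and $f(0)\le1$ are then valid on $P_0$. By Farkas' lemma,

$$\ell_j(Sf)=\sum_{l=0}^NH_{jl}\,\ell_l(f),\qquad f(0)=\sum_{l=0}^N\pi_l\,\ell_l(f)\qquad\text{for all }f,$$

where $H$ is a stochastic matrix and $\pi$ is a probability vector. Any unused mass is assigned to $\ell_0$.

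For the Markov chain with initial law $\pi$ and transition matrix $H$, it follows that $f(t)=\mathbb E\,\ell_{X_t}(f)$. The random variable $1-(1-\varepsilon)\ell_{X_t}(f_t)$ is therefore nonnegative and has mean $\varepsilon$. By Markov's inequality, $X_t$ detects $t$ with probability at least $99/100$.

Let $\theta(j)$ be any instant detected by $j$, or zero if there is none. Lemma 2, applied with $N+1$ states, gives $T\le10(N+1)+80\delta\sqrt{N+1}$. This proves the second bound. $\square$

## VI. Sampled-Data Examples

In this section $A=e^{hA_c}$, where $A_c$ is Hurwitz and $(C,A_c)$ is observable. There is one output, $W=\{0\}$ and $y_0=0$. The matrices $B$ and $D$ are arbitrary.

**Theorem 4.** *For such systems the following hold:*

1. *Let $n\ge4$, $0<\zeta\le1$ and $0<\varepsilon\le c\zeta^2$. There is a system of order $n$, with all damping ratios at least $\zeta$, such that for all sufficiently small $h$,*
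$$c\,\frac n{\zeta\sqrt\varepsilon}\le N(\varepsilon)\le K\frac n{\zeta\sqrt\varepsilon},\qquad c\,\frac{n^2}{\zeta^2\varepsilon}\le N_{\rm inv}(\varepsilon)\le K\frac{n^2}{\zeta^2\varepsilon}.$$
2. *For every system of order $n\ge2$ there are positive constants $c'$, $K'$ and $\varepsilon_0$, depending only on $A_c$, such that for $0<h\le\varepsilon\le\varepsilon_0$,*
$$\frac{c'}{\sqrt\varepsilon}\le N(\varepsilon)\le\frac{K'}{\sqrt\varepsilon},\qquad\frac{c'}\varepsilon\le N_{\rm inv}(\varepsilon)\le\frac{K'}\varepsilon.$$

*Proof.* The upper bounds are Theorems 2 and 3. For the lower bounds, note that $(C,A)$ is observable for small $h$. Also, the free responses $g(s)=Ce^{sA_c}x$ are exactly the real solutions of the differential equation given by the characteristic polynomial of $A_c$. Suppose that one of them satisfies

$$g(0)=1,\qquad|g(s)|\le1-\min\{\alpha_0^2s^2,\beta\}\quad\text{for all }s\ge-s_0, \tag{16}$$

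with $s_0,\alpha_0>0$ and $0<\beta\le1$. Then $f_t(u)=g(h(u-t))$ satisfies (15) with $T=s_0/h$ and $\alpha=\alpha_0h$. For small $h$ and $\varepsilon<\beta/200$, Lemma 3 gives

$$N(\varepsilon)\ge c\min\Big\{\frac{s_0}h,\frac{\alpha_0s_0}{\sqrt\varepsilon}\Big\},\qquad N_{\rm inv}(\varepsilon)\ge c\min\Big\{\frac{s_0}h,\frac{\alpha_0^2s_0^2}\varepsilon\Big\}. \tag{17}$$

It remains to find $g$.

1\) Let $k$ be the largest odd integer not exceeding $n/4$, so that $k\ge n/12$. Let $\nu=\sqrt{1-\zeta^2}/\zeta$. Take an observable system with characteristic polynomial

$$\big((\lambda+1)^2+\nu^2\big)^{2k}(\lambda+1)^{n-4k}.$$

Its damping ratios are $\zeta$ and $1$. Let $\varphi$ be the polynomial of degree $k-1$ defined by $\varphi(\sin\vartheta)=\sin k\vartheta/(k\sin\vartheta)$, and put

$$g(s)=g_0(s)\cos\nu s,\qquad g_0(s)=\Big(1+\frac sk\Big)^ke^{-s}\,\varphi\Big(\frac s{4k}\Big).$$

The polynomial factor has degree $2k-1$, so $g$ is a free response. We claim that

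$$|g_0(s)|\le1-c\min\{s^2,1\}\quad\text{for }s\ge-k. \tag{18}$$

For $k=1$ this is clear, as $g_0(s)=(1+s)e^{-s}$. Let $k\ge3$. The factor $(1+s/k)^ke^{-s}$ lies in $[0,1]$ for $s\ge-k$. For $-k\le s\le4k$, write $s=4k\sin\vartheta$ with $|\vartheta|\le\pi/2$. There are three cases.

- If $|\vartheta|\le\pi/k$, then $\varphi(\sin\vartheta)$ is nonnegative and equals the mean of $\cos l\vartheta$ over $l=1-k,3-k,\dots,k-1$. Hence $1-\varphi(\sin\vartheta)\ge2(k^2-1)\vartheta^2/(3\pi^2)\ge cs^2$.
- If $|\vartheta|\ge\pi/k$, then $|\varphi(\sin\vartheta)|\le1/(k|\sin\vartheta|)\le1/2$.
- If $u=s/k\ge4$, then $|\varphi(u/4)|\le T_k(u/4)\le(u/2)^k$, where $T_k$ is the Chebyshev polynomial. Hence $|g_0(s)|\le\big(u(1+u)e^{-u}/2\big)^k\le(10e^{-4})^k<1/2$.

This proves (18).

If $s\ge-k$ and $|s|\ge\zeta$, then (18) gives $1-|g(s)|\ge c\zeta^2$. If $|s|\le\zeta$, then $|\nu s|\le1$, and

$$1-|g(s)|\ge\max\{1-\cos\nu s,\ 1-|g_0(s)|\}\ge c(1+\nu^2)s^2=cs^2/\zeta^2.$$

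So (16) holds with $s_0=k$, $\alpha_0=c/\zeta$ and $\beta=c\zeta^2$. The assertion follows from (17) for small $h$.

2\) The characteristic polynomial of $A_c$ has a real factor $\lambda^2+c_1\lambda+c_0$ with $c_0,c_1>0$. Let $g$ solve

$$\ddot g+c_1\dot g+c_0g=0,\qquad g(0)=1,\quad\dot g(0)=0.$$

Then $\ddot g(0)=-c_0<0$. The energy $g^2+\dot g^2/c_0$ decreases strictly to zero, so $|g|$ stays below one by a fixed amount on every half-line $[s_1,\infty)$ with $s_1>0$. Hence (16) holds for some $s_0$, $\alpha_0$ and $\beta$ that depend only on $A_c$. The assertion follows from (17) and $h\le\varepsilon$. $\square$

**Remark 3:** Taking $\zeta=1$ in the first part gives systems with only real poles for which $N(\varepsilon)$ is of order $n/\sqrt\varepsilon$ and $N_{\rm inv}(\varepsilon)$ is of order $n^2/\varepsilon$. The gap is therefore not caused by oscillation. The first part also shows that the dependence on damping cannot be removed from Theorems 2 and 3.

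## VII. Concluding Remarks

The memory that a CG needs for a stable linear system can be bounded in terms of the order, the damping, the number of constraints and the accepted tightening, whatever the sampling rate or the spread of time scales. A non-invariant safe set requires $O(M/\sqrt\varepsilon)$ inequalities per constraint, and an invariant one requires $O(M^2/\varepsilon)$. Additive disturbances do not change these bounds. For one output, $n\ge4$ and $\varepsilon\le c\zeta^2$, both orders are attained by rapidly sampled systems. In that regime, the freedom to use non-invariant sets introduced in [5,6] reduces the worst-case number of inequalities to its square root.

The lower bounds concern polyhedra described without auxiliary variables. The exact worst-case orders for many outputs, and for tolerances larger than $c\zeta^2$, have not been determined here.
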